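\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sym}{\mathbb S^m}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\risk}{\mathfrak M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\title{Resolvent Tests, Minimax Exponents, and Weight Calibration from Few Matrix Replicates}
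\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider calibration of the compression $K=G+GSG$ and the weight $(\Sigma+K)^{-1}$ from $n$ independent symmetric $m\times m$ replicates with mean $G$. The errors have finite second moments, and their entries may be arbitrarily dependent. Under a unit covariance bound and for fixed $n$, the cross-replicate estimator of Khoramian can have squared operator-norm error of order $m^2$.

We determine the optimal order for every fixed $n$. The minimax risk for $G$ is of order $m^{1+1/n}$, with exactly two exceptions: it is $m^2$ for $n=2$ and $m^{4/3}$ for $n=4$. A second or a fourth replicate therefore leaves the exponent unchanged, and every other additional replicate lowers it. When $n$ grows with $m$, our bounds match up to a power of $\min\{n,\log m\}$.

The estimator needs no knowledge of the noise law. It yields an admissible compression of the form $\widehat G+\widehat GS\widehat G$, and an inverse weight with the same rate, uniformly in $G\succeq0$ and simultaneously over bounded $S$. Thus $S$ may be fitted on the calibration data. The inverse-weight bound is minimax at small noise. The results concern statistical accuracy; no efficient algorithm is given.
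\end{abstract}
\noindent\textbf{Keywords:} calibration; matrix replicates; operator norm; minimax risk; heavy tails; inverse problems.

\section{Introduction}\label{sec:intro}
\subsection{The calibrated object}
Eliminating a quadratically penalized source from an inverse problem leaves a residual misfit of the form
\[
 \tfrac12e(c)^TA^{-1}e(c),\qquad A=\Sigma+K(S),\qquad K(S)=G+GSG .
\]
Here $G\succeq0$ is an $m\times m$ Gram matrix, $S\succeq0$ is a learned parameter, and $\Sigma\succeq\sigma_0I$ with $\sigma_0>0$. Khoramian \cite{Kho} estimates $K(S)$ from IID symmetric replicates $X_i=G+W_i$ by
\[
 \widehat K_U=\bar X+\frac1{n(n-1)}\sum_{i\ne j}X_iSX_j .
\]
Theorem~8.1 of \cite{Kho} gives the exact Frobenius variance of this unbiased estimator when $S$ is independent of the replicates. Its Corollary~8.4 and Proposition~8.5 pass the resulting bound to the inverse weight and to the reconstruction. At $S=0$ the variance is $\E\norm{W_1}_F^2/n$, which can be of order $\tau^2m^2/n$ when the noise covariance is bounded by $\tau^2$.

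The stability estimates of \cite{Kho} (Propositions~5.1 and~8.5, Remark~8.7) require only an \emph{operator-norm} bound. Also, each replicate costs $m$ excitations, so small $n$ and large $m$ is a natural regime. This leads to the minimax risk
\begin{equation}\label{eq:risk}
 \risk_{m,n}=\inf_{\widehat G}\ \sup\ \E\norm{\widehat G(X_1,\dots,X_n)-G}^2 .
\end{equation}
The norm is the operator norm. The supremum is over symmetric $G$ and IID centered errors with $\E\ip{W_1}{H}^2\le\norm H_F^2$ for all $H$. Gaussian errors allow the order $m/n$. The question is how close second moments alone can come to it.

\subsection{Earlier work and the increment}
\paragraph{Robust matrix means.}
Minsker \cite{Min} obtains squared operator-norm error of order $\norm{\E W_1^2}\log m/n$ when $n$ is sufficiently large. His truncation bound for arbitrary $n$ has the uncentered moment $\norm{\E X_1^2}\ge\norm G^2$ in place of the variance, and gives no gain over the zero estimator when $n\le\log m$. Catoni and Giulini \cite{CG} give related PAC-Bayesian bounds. The guarantee of Lugosi and Mendelson \cite{LM} for general norms contains the expected norm of the symmetrized sample mean. For fixed $n$, that term can be of order $\tau m$.

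\paragraph{Closest small-sample antecedent.}
Aden-Ali, Cherapanamjeri, H\o gsgaard, Larsen, and Zhivotovskiy \cite{ACHLZ} determine the minimax error under a covariance constraint for all $\ell_p$ norms and all $n$. In $\ell_\infty^D$ with few samples it has order $D^{1/(2\lceil n/2\rceil)}$, and the coordinatewise median attains it. Applied to matrix entries, their lower bound gives the correct order $m^2$ in \eqref{eq:risk} for $n\le2$. For fixed $n\ge3$ it gives nothing beyond the Gaussian order $m$. Their estimator does not transfer either: a median bias of order $\tau$ in every entry can have operator norm of order $\tau m$. We know of no earlier determination of \eqref{eq:risk} for any fixed $n\ge3$.

\paragraph{Borrowed tools.}
As in \cite{LM}, we select a point from a data-dependent set of small diameter. The scale is chosen by Lepski's method \cite{Lep}, and block averaging is taken from the median of means \cite{NY}. The appendix groups terms by the replicates they involve, in the spirit of Hoeffding \cite{Hoe}. The lower bounds use the classical diffuse-prior and invariance arguments for location problems \cite{LC}. The new ingredients are the resolvent test and its identification property, the recursion on compressed replicates, and the noise constructions that give the lower bounds for $n\ge3$.

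\subsection{Results and scope}
Put
\begin{equation}\label{eq:alpha}
 \alpha_2=1,\qquad \alpha_4=\tfrac13,\qquad \alpha_n=\tfrac1n\quad(n\ne2,4).
\end{equation}
The main result, Theorem~\ref{thm:minimax}, states that for absolute constants $c,C>0$ and all $m\ge2$, $n\ge1$,
\begin{equation}\label{eq:main}
 c\,\frac{m^{1+\alpha_n}}n\ \le\ \risk_{m,n}\ \le\ C\min\{n,\log m\}^{17}\,\frac{m^{1+\alpha_n}}n .
\end{equation}
For each fixed $n$ this identifies the risk up to a constant factor; see Table~\ref{tab:exponents}.

\begin{table}[ht]
\centering\small
\caption{Exponent of $m$ in the worst-case squared operator-norm error, for fixed $n$.}
\label{tab:exponents}
\begin{tabular}{@{}lccccccc@{}}
\toprule
Replicates & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $n\ge7$\\
\midrule
$\widehat K_U$ of \cite{Kho}, at $S=0$ & -- & $2$ & $2$ & $2$ & $2$ & $2$ & $2$\\
Lower bound from \cite{ACHLZ} or Gaussian noise & $2$ & $2$ & $1$ & $1$ & $1$ & $1$ & $1$\\
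Minimax exponent & $2$ & $2$ & $4/3$ & $4/3$ & $6/5$ & $7/6$ & $1+1/n$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound comes from Theorem~\ref{thm:upper}, which is dimension-free and covers every square-integrable noise law. Theorem~\ref{thm:calibration} and Corollary~\ref{cor:reconstruction} carry it to the compression, the inverse weight, and the frozen reconstruction. Proposition~\ref{prop:weights-lower} supplies the corresponding lower bounds for the first two. Unlike $\widehat K_U$, our estimator is not claimed to be unbiased.

\section{Replicate model and notation}\label{sec:setting}
Let $\Sym$ be the space of real symmetric $m\times m$ matrices, with $\ip WH=\tr(W^TH)$. We write $\norm\cdot$ for the operator norm, $\norm\cdot_F$ for the Frobenius norm, $|x|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$. Constants denoted by $c,C,C_0,C_1$ are positive and absolute.

For $\tau,d\ge0$, let $\cN(\tau,d)$ be the class of centered random matrices $W\in\Sym$ such that
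\begin{equation}\label{eq:class}
 \E\ip WH^2\le\tau^2\norm H_F^2\quad(H\in\R^{m\times m}),\qquad
 \E W^2\preceq\tau^2d\,I,\qquad \E\norm W_F^2\le\tau^2d^2 .
\end{equation}

\begin{assumption}[Independent replicates]\label{ass:model}
We observe $X_i=G+W_i$, $i\in[n]$, where $G\in\Sym$ and the $W_i$ are independent members of $\cN(\tau,d)$. They need not be identically distributed.
\end{assumption}

\begin{remark}[The effective dimension]\label{rem:class}
Since $|Wx|^2=\sum_j\ip W{e_jx^T}^2$, the first condition in \eqref{eq:class} implies the other two with $d=m$. Thus $\cN(1,m)$ is the class in \eqref{eq:risk}. More generally, let $W\ne0$ be any centered square-integrable matrix, and set
\[
 T=\E\norm W_F^2,\qquad \omega^2=\sup_{\norm H_F=1}\E\ip WH^2,\qquad
 \nu=\max\{\norm{\E W^2},\,\omega\sqrt T\}\le T .
\]
Then $W\in\cN(\nu/\sqrt T,\,T/\nu)$, and for these parameters $\tau^2d^{1+\alpha}=T^\alpha\nu^{1-\alpha}$. Assumption~\ref{ass:model} therefore includes the entire model of \cite[Theorem~8.1]{Kho}.
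\end{remark}

\begin{lemma}[Compression lowers the effective dimension]\label{lem:compression}
If $W\in\cN(\tau,d)$ and $F\in\Sym$ is deterministic with $\norm F\le1$, then $FWF\in\cN(\tau,\min\{d,\norm F_F^2\})$.
\end{lemma}
\begin{proof}
The inequalities $\norm{FHF}_F\le\norm H_F$ and $|FWFx|\le|WFx|$ give membership in $\cN(\tau,d)$. Moreover,
\[
 \E|FWFx|^2=\sum_j\E\ip W{(Fe_j)(Fx)^T}^2\le\tau^2\norm F_F^2\,|Fx|^2 .
\]
This gives the second condition in \eqref{eq:class} with $\norm F_F^2$ in place of $d$. Summing over an orthonormal basis gives the third.
\end{proof}

\section{Resolvent tests and deterministic identification}\label{sec:identification}
\subsection{A test for simultaneously large residuals}
Fix $n\ge3$ and a scale $t>0$. For $Z\in\Sym$ define
\[
 R(Z)=(I+\mathrm iZ/t)^{-1},\qquad Y(Z)=I-R(Z),\qquad F(Z)=|Z|\,(t^2I+Z^2)^{-1/2}.
\]
The following facts are immediate from the spectral theorem. All three matrices are normal contractions, $2R(Z)-I$ is unitary, and $R(Z)^*=\overline{R(Z)}=R(-Z)$. The matrix $F(Z)$ is real symmetric, with $F(Z)^2\preceq Z^2/t^2$. Finally, $Y(Z)=UF(Z)=F(Z)U$ for some unitary $U$.

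For a tuple $W=(W_1,\dots,W_n)$ in $\Sym$, write $R_k=R(W_k)$, $Y_k=Y(W_k)$, and, for $k\ne l$,
\begin{equation}\label{eq:Gamma}
 F_{kl}=F(W_l-W_k),\qquad \Gamma_{kl}=\tfrac12\bigl\{Y_l+Y_k^*-Y(W_l-W_k)\bigr\}.
\end{equation}
The matrix $\Gamma_{kl}$ is an average of four unitaries, so it is a contraction. Let $\cM_k$ be the list of the $2n-1$ contractions
\[
 Y_k,\qquad Y_kY_l\quad(l\ne k),\qquad \Gamma_{kl}\quad(l\ne k).
\]
With $N=2^{12}n^5$, set
\begin{equation}\label{eq:Theta}
 H_k=\frac1{2n-1}\sum_{M\in\cM_k}M^*M,\qquad P_k=(I-H_k)^N,\qquad
 \Theta_t(W)=(I-P_n)\cdots(I-P_1).
\end{equation}
Note that $0\preceq H_k\preceq I$, and that $P_k=I$ if $W_k=0$. Informally, $P_k$ retains the directions in which replicate $k$ is accurate at scale $t$. The product $\Theta_t$ is what remains after every replicate has been tried. For independent errors it is small, because each replicate contributes one small factor.

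\begin{proposition}[Product bound]\label{prop:product}
If $W_1,\dots,W_n$ are independent members of $\cN(\tau,d)$, then
\[
 \E\norm{\Theta_t(W)}_F^2\le d\,\bigl(2^{30}n^{12}\,\tau^2d/t^2\bigr)^n .
\]
\end{proposition}
The proof is given in Appendix~\ref{app:product}.

\subsection{Two centers that pass the test}
The matrices $F_{kl}$ do not change when all residuals are shifted by the same matrix. The next statement reduces identification of the center to these observable compressions.

\begin{proposition}[Identification from pair compressions]\label{prop:identification}
Let $\Delta\in\Sym$ and $W_i'=W_i+\Delta$ for all $i$. Suppose that
\[
 \norm{\Theta_t(W)}\le\tfrac12,\qquad \norm{\Theta_t(W')}\le\tfrac12,\qquad
 \norm{F_{kl}\Delta F_{kl}}\le2t\quad(k\ne l).
\]
Then $\norm\Delta\le32n^2t$.
\end{proposition}
\begin{proof}
Put $\delta=\norm\Delta$ and $\eta=1/(64n^2)$, so that $N=n/\eta^2$. Primes denote objects built from $W'$. The contractions
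\[
 \Phi_k=P_k(I-P_{k-1})\cdots(I-P_1)
\]
sum to $I-\Theta_t(W)$. Since $h(1-h)^{2N}\le1/(2N)$ on $[0,1]$,
\begin{equation}\label{eq:small}
 \norm{M\Phi_k}^2\le(2n-1)\norm{P_kH_kP_k}\le\eta^2\qquad(M\in\cM_k).
\end{equation}
By normality of $Y_k$, the same bound holds for $M=Y_k^*$ and $M=Y_k^*Y_l$.

The resolvent identity reads $R_i-R_i'=(\mathrm i/t)R_i'\Delta R_i$. Its left side is half the difference of two unitaries. Together with complex conjugation, this gives
\begin{equation}\label{eq:resolvent}
 \norm{R_i'\Delta R_i}\le t,\qquad \norm{R_i'^*\Delta R_i^*}\le t .
\end{equation}
We claim that for all $k,l\in[n]$,
\begin{equation}\label{eq:block}
 \norm{\Phi_l'^*\Delta\Phi_k}\le4t+8\eta\delta .
\end{equation}
For $k=l$, write $\Delta=R_k'\Delta R_k+Y_k'\Delta R_k+\Delta Y_k$. Then \eqref{eq:small} and \eqref{eq:resolvent} give the bound $t+2\eta\delta$.

For $k\ne l$, use the identity
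\[
 \Delta=R_l'\Delta R_l+R_k'^*\Delta R_k^*Y_l+Y_l'\Delta R_l+R_k'^*\Delta Y_k^*Y_l+Y_k'^*\Delta Y_l ,
\]
and multiply by $\Phi_l'^*$ on the left and $\Phi_k$ on the right. The first two terms contribute at most $t$ each, by \eqref{eq:resolvent}. The next two contribute at most $\eta\delta$ each, because $\norm{Y_l'^*\Phi_l'}\le\eta$ and $\norm{Y_k^*Y_l\Phi_k}\le\eta$.

The last term is $(Y_k'\Phi_l')^*\Delta(Y_l\Phi_k)$. Let $\Pi=Y(W_l-W_k)$, so that $\Pi^*=Y(W_k'-W_l')$. By \eqref{eq:Gamma},
\[
 \Pi-Y_l=Y_k^*-2\Gamma_{kl},\qquad \Pi^*-Y_k'=Y_l'^*-2\Gamma_{lk}' .
\]
Hence $\norm{(\Pi-Y_l)\Phi_k}\le3\eta$ and $\norm{(\Pi^*-Y_k')\Phi_l'}\le3\eta$. The last term thus lies within $6\eta\delta$ of $\Phi_l'^*\Pi\Delta\Pi\Phi_k$. Since $\norm{\Pi\Delta\Pi}=\norm{F_{kl}\Delta F_{kl}}\le2t$, the claim \eqref{eq:block} follows.

The inverses of $I-\Theta_t(W)$ and $I-\Theta_t(W')$ have norm at most $2$. Summing \eqref{eq:block} over $k$ and $l$ therefore yields
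\[
 \delta\le4\norm{(I-\Theta_t(W'))^*\Delta(I-\Theta_t(W))}\le4n^2(4t+8\eta\delta)=16n^2t+\delta/2 .\qedhere
\]
\end{proof}

\section{Estimation from finitely many replicates}\label{sec:upper}
\subsection{A recursive estimator}
We define Borel maps $\cE_n:(\Sym)^n\to\Sym$. Both $\cE_1$ and $\cE_2$ return $X_1$. Let $n\ge3$, and suppose $\cE_{n-2}$ has been defined. At scale $t$, form for each $k<l$
\[
 F_{kl}=F(X_l-X_k),\qquad \widehat G_{kl}=\cE_{n-2}\bigl((F_{kl}X_iF_{kl})_{i\ne k,l}\bigr).
\]
Thus two replicates locate the directions in which they disagree, and the remaining $n-2$ estimate $G$ on those directions. Call $B\in\Sym$ \emph{$t$-feasible} if
\begin{equation}\label{eq:feasible}
 \norm{\Theta_t(X_1-B,\dots,X_n-B)}\le\tfrac12,\qquad
 \norm{F_{kl}BF_{kl}-\widehat G_{kl}}\le t\quad(k<l).
\end{equation}
By Proposition~\ref{prop:identification}, any two $t$-feasible matrices are within $32n^2t$ of each other.

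For $j\in\Z$, let $B_j$ be a $2^j$-feasible matrix if one exists, and $X_1$ otherwise. This choice can be made Borel in the data. Indeed, \eqref{eq:feasible} defines a Borel set with closed sections in $\Sym$, and a Borel set with $\sigma$-compact sections has a Borel projection and a Borel selector \cite[Theorem~18.18]{Kec}. Define
\[
 \widehat\jmath=\inf\bigl\{j\in\Z:\ \norm{B_{i+1}-B_i}\le96n^22^i\ \text{ for all }i\ge j\bigr\},
 \qquad \cE_n(X)=B_{\widehat\jmath}.
\]
If $\widehat\jmath=-\infty$, use $\lim_{j\to-\infty}B_j$, which then exists. If the set is empty, use $X_1$. The construction depends only on $m$ and $n$.

\subsection{Second and fourth moments of the error}
\begin{theorem}[Dimension-free upper bound]\label{thm:upper}
Under Assumption~\ref{ass:model}, for every $n\ge1$,
\[
 \E\norm{\cE_n(X)-G}^2\le C_0\,n^{16}\,\tau^2d^{1+\alpha_n}.
\]
For $n\ge5$, the right side also bounds $(\E\norm{\cE_n(X)-G}^4)^{1/2}$.
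\end{theorem}
\begin{proof}
We prove the bounds by induction, with a constant $\kappa_n\le C_0n^{16}$ valid for all $\tau,d\ge0$. The last condition in \eqref{eq:class} allows $\kappa_1=\kappa_2=1$. Let $n\ge3$. It suffices to treat $\tau>0$ and $d\ge1$. Indeed, for $0<d<1$ we have $\cN(\tau,d)\subset\cN(\tau d,1)$ and $d^2\le d^{1+\alpha_n}$. If $\tau d=0$, the noise vanishes and belongs to every class, so this case follows by a limit.

\emph{Reduction to feasibility of $G$.} Let $t_*$ be the supremum of the scales $t\in2^{\Z}$ at which $G$ is not $t$-feasible, with $\sup\emptyset=0$. Suppose $2^j>t_*$. Then $\norm{B_i-G}\le32n^22^i$ for all $i\ge j$, so $\widehat\jmath\le j$. Summing the increments from $\widehat\jmath$ to $j$ gives $\norm{\cE_n(X)-B_j}\le96n^22^j$. Consequently
\begin{equation}\label{eq:tstar}
 \norm{\cE_n(X)-G}\le256\,n^2t_* .
\end{equation}

\emph{Failure probabilities.} From now on, measure the noise and the scales in units of $\tau$. Thus $\tau=1$, and sums over $t$ run through a geometric sequence of ratio $2$. Put $t_0^2=2^{30}n^{12}d^{1+\alpha_n}$. Since $\alpha_n\ge1/n$ and $d\ge1$, Proposition~\ref{prop:product} gives
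\begin{equation}\label{eq:fail-product}
 \Prob(\norm{\Theta_t(W)}>\tfrac12)\le4(t_0/t)^{2n}.
\end{equation}
Fix $k<l$, and put $\gamma=\alpha_{n-2}$ and $z=\norm{W_l-W_k}_F^2$. Then $\E z\le2d^2$ and $\norm{F_{kl}}_F^2\le z/t^2$. Conditionally on $(W_k,W_l)$, the matrix $F_{kl}$ is fixed and the other errors are independent. Lemma~\ref{lem:compression}, the induction hypothesis, and Markov's inequality give
\begin{equation}\label{eq:fail-pair}
 \pi_{kl}(t):=\Prob\bigl(\norm{F_{kl}GF_{kl}-\widehat G_{kl}}>t\bigr)
 \le\E\min\Bigl\{1,\ \frac{\kappa_{n-2}}{t^2}\min\{d,z/t^2\}^{1+\gamma}\Bigr\}.
\end{equation}
For $a\in\{2,4\}$, bound $t_*^a$ by $t_0^a$ plus the sum of $t^a$ over the failing scales above $t_0$. Because $2n\ge6$, \eqref{eq:fail-product} yields
\begin{equation}\label{eq:moment}
 \E t_*^a\le Ct_0^a+\sum_{k<l}\sum_{t>t_0}t^a\pi_{kl}(t).
\end{equation}

\emph{The cases $n=3,4$.} Here $\gamma=\kappa_{n-2}=1$ and $t_0^3\ge d^2$. Applying $\min\{1,x\}\le\sqrt x$ in \eqref{eq:fail-pair} gives $\pi_{kl}(t)\le\E z/t^3\le2(t_0/t)^3$. Hence $\E t_*^2\le Ct_0^2$. By \eqref{eq:tstar}, we may take $\kappa_3$ and $\kappa_4$ to be absolute constants.

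\emph{The case $n\ge5$.} Definition \eqref{eq:alpha} shows that $1/n\le\gamma\le2\alpha_n$. For $z>0$, splitting the sum at $t^2=z/d$ gives
\[
 \sum_tt^2\min\{d,z/t^2\}^{1+\gamma}\le\Bigl(\frac43+\frac1{1-4^{-\gamma}}\Bigr)zd^\gamma\le Cn\,zd^\gamma ,
\]
and the sum vanishes for $z=0$. By \eqref{eq:fail-pair} and \eqref{eq:moment},
\[
 \E t_*^4\le Ct_0^4+Cn^3\kappa_{n-2}d^{2+\gamma}\le C(n^{24}+n^3\kappa_{n-2})\,d^{2+2\alpha_n}.
\]
By \eqref{eq:tstar}, both assertions hold with $\kappa_n=C_1(n^{16}+n^{11/2}\kappa_{n-2}^{1/2})$. This is at most $C_1(1+C_0^{1/2})n^{16}$, which is at most $C_0n^{16}$ for a sufficiently large absolute $C_0$.
\end{proof}

\section{Lower bounds and the minimax rate}\label{sec:lower}
\subsection{Noise tuples that differ by a common shift}
Call two random $n$-tuples $W,W'$ on one probability space \emph{$(\delta,\beta)$-confusable} if they have the following two properties. The law of each is a mixture of laws of IID tuples from $\cN(1,m)$. The difference $\Delta=W_i'-W_i$ does not depend on $i$, and $\Prob(\norm\Delta\ge\delta)\ge\beta$.

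\begin{lemma}[Common-shift bound]\label{lem:shift}
Suppose that a $(\delta,\beta)$-confusable pair exists, with $\beta>0$. Then there is $L<\infty$ such that every estimator satisfies
\[
 \sup\ \Prob(\norm{\widehat G-G}\ge\delta/2)\ge\beta/3 ,
\]
where the supremum is over $\norm G\le L$ and IID errors in $\cN(1,m)$.
\end{lemma}
\begin{proof}
Draw $G$ uniformly from the ball of radius $L$, independently of the pair, and put $G'=G-\Delta$. Then $G+W_i=G'+W_i'$ for all $i$. Given the pair, $G'$ is uniform on a translated ball. Its total variation distance $\epsilon_L(\Delta)$ from the law of $G$ tends to zero as $L\to\infty$. By dominated convergence, we can choose $L$ with $\E\epsilon_L(\Delta)\le\beta/3$.

When $\norm\Delta\ge\delta$, the estimate computed from the common data is at distance at least $\delta/2$ from $G$ or from $G'$. If $\varphi$ denotes the supremum in the statement, it follows that $\beta\le2\varphi+\beta/3$.
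\end{proof}

In each construction below, the noise is centered, has zero diagonal, and has uncorrelated upper-triangular entries of variance at most $1/2$. Such a matrix belongs to $\cN(1,m)$. Put $h=\lfloor m/2\rfloor$. We identify $M\in\R^{h\times h}$ with $\bigl(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\bigr)$, padded by zeros if necessary. This preserves the operator norm.

\subsection{A row that is noisy in every replicate}
\begin{proposition}[General $n$, and two replicates]\label{prop:rows}
For $m\ge2$ and $n\ge1$, there is a confusable pair with $\delta^2=h^{1+1/n}/n$ and $\beta=1/24$. For $n=2$, there is one with $\delta^2=h^2/2$ and $\beta=1/2$.
\end{proposition}
\begin{proof}
Let $\theta=h^{-1/n}$. Take row $j$ of $W_i$ to be $(2\theta)^{-1/2}\xi_{ij}g_{ij}^T$, where the $\xi_{ij}\sim\mathrm{Bernoulli}(\theta)$ and the $g_{ij}\sim N(0,I_h)$ are all independent. With probability $1-(1-1/h)^h\ge1/2$, some row $j$ has $\xi_{ij}=1$ for every $i$. In the first such row, replace each $g_{ij}$ by $g_{ij}-2\bar g_j$, where $\bar g_j=n^{-1}\sum_ig_{ij}$. If there is no such row, change nothing. Call the result $W'$.

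Given the $\xi_{ij}$, this operation is an orthogonal transformation of a standard Gaussian vector. So $W'$ has the same law as $W$. When a row is changed, the shift is common to all $i$, and $\norm\Delta^2$ is conditionally distributed as $2h^{1/n}\chi_h^2/n$. The Paley--Zygmund inequality gives $\Prob(\chi_h^2\ge h/2)\ge1/12$.

For $n=2$, let $W_i=\pm2^{-1/2}h\,e_ae_b^T$, with the sign and $(a,b)\in[h]^2$ uniform and independent. Take $W'=(-W_2,-W_1)$, so that $\Delta=-W_1-W_2$. If the two signs agree, then $\norm\Delta^2\ge h^2/2$.
\end{proof}

\begin{remark}[The cross-replicate estimator]\label{rem:mean}
The single-entry law just used is the example that shows suboptimality of the sample mean in \cite{ACHLZ}. Under this law, Jensen's inequality gives $\E\norm{\bar X-G}^2\ge\E\norm{W_1}^2/n^2=h^2/(2n^2)$. At $S=0$ we have $\widehat K_U=\bar X$, and positive-semidefinite projection does nothing if $G\succeq hI$. The exponent $2$ in Table~\ref{tab:exponents} therefore cannot be lowered by a finer analysis of that estimator.
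\end{remark}

\subsection{Four replicates and alternating cycles}
For $n=4$ we construct a law under which two independent errors share an eigenvector, with a common eigenvalue of order $m^{2/3}$, with constant probability. The differences of the data cannot distinguish a common error in two replicates from the opposite common error in the other two.

\begin{proposition}[Four replicates]\label{prop:four}
Let $n=4$, and let $p\ge32$ be an integer with $4p^3\le m$. Then there is a confusable pair with $\delta=p^2$ and $\beta=1/128$.
\end{proposition}
\begin{proof}
\emph{Two families of matchings.} Index $4p^3$ coordinates by four disjoint copies $\mathcal V_1,\dots,\mathcal V_4$ of $(\Z/p\Z)^3$. For $s,y\in(\Z/p\Z)^4$, define vertices $v_i\in\mathcal V_i$ by
\begin{align*}
 v_1&=(s_1,\,y_1,\,s_4+y_2), & v_2&=(s_2,\,y_2,\,s_3+y_1),\\
 v_3&=(s_3,\,y_3,\,s_2+y_4), & v_4&=(s_4,\,y_4,\,s_1+y_3).
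\end{align*}
The graph of type I with label $s$ consists of the edges $v_1v_2$ and $v_3v_4$, as $y$ varies. The graph of type II with label $y$ consists of the edges $v_1v_4$ and $v_2v_3$, as $s$ varies. These graphs have four properties.
\begin{enumerate}
\item[(a)] Each graph is a matching. For fixed $s$, both $v_1$ and $v_2$ are injective functions of $(y_1,y_2)$, and both $v_3$ and $v_4$ are injective functions of $(y_3,y_4)$. For fixed $y$, the same holds for $v_1,v_4$ with $(s_1,s_4)$, and for $v_2,v_3$ with $(s_2,s_3)$.
\item[(b)] An edge determines the type and the label. For example, the first two coordinates of $v_1$ and $v_2$ give $s_1,s_2,y_1,y_2$, and the third coordinates then give $s_4,s_3$. The other three kinds of edge are decoded in the same way.
\item[(c)] For either type and a uniform label, a given vertex is covered with probability $1/p$. Indeed, a vertex of $\mathcal V_i$ is covered exactly when its first coordinate is $s_i$ (type I), or its second coordinate is $y_i$ (type II).
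\item[(d)] Any two matchings of different types, with labels $s$ and $y$, together contain the alternating cycle $v_1v_2v_3v_4$.
\end{enumerate}

\emph{The noise.} Choose a type and a label uniformly, give the edges independent uniform signs $\epsilon_{ab}$, and form
\[
 p^2\sum_{\text{edges }ab}\epsilon_{ab}(e_ae_b^T+e_be_a^T).
\]
The upper-triangular entries are uncorrelated. By (b), each has variance at most $p^4/(2p^4)=1/2$. Let $W_1,\dots,W_4$ be independent copies.

\emph{Shared eigenvectors.} With probability $1/16$, the matrices $W_1,W_3$ have type I and $W_2,W_4$ have type II. Condition on this. By (d), the pairs $(W_1,W_2)$ and $(W_3,W_4)$ determine cycles $\mathcal C_{12}$ and $\mathcal C_{34}$. By (c) and independence, with probability at least $1-16/p\ge1/2$ the matchings of $W_3,W_4$ cover no vertex of $\mathcal C_{12}$, and those of $W_1,W_2$ cover no vertex of $\mathcal C_{34}$. Given all labels, both cycles have sign product $+1$ with probability $1/4$. The event $\Omega$ on which all of this happens has probability at least $1/128$.

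On $\Omega$, choose a unit vector $u$ supported on $\mathcal C_{12}$, with entries $\pm1/2$ and $4u_au_b=\epsilon_{ab}$ along the cycle. Choose $w$ on $\mathcal C_{34}$ in the same way, but with $4w_aw_b=-\epsilon_{ab}$. Both choices are possible, since each cycle has even length and sign product $+1$. The supports are disjoint, and (a) gives
\[
 W_iu=p^2u,\quad W_iw=0\quad(i=1,2),\qquad
 W_iu=0,\quad W_iw=-p^2w\quad(i=3,4).
\]

\emph{The coupling.} On $\Omega$, let $O$ be the reflection that exchanges $u$ and $w$ and fixes their orthogonal complement. Off $\Omega$, let $O=I$. On $\Omega$ we have
\[
 OW_iO^T-W_i=p^2(ww^T-uu^T)\qquad(i=1,2,3,4),
\]
a common shift of norm $p^2$. Let $U$ be an independent Haar orthogonal matrix, and consider the tuples $(UW_iU^T)_i$ and $(UOW_iO^TU^T)_i$. Conditionally on $W$, the matrix $UO$ is Haar distributed, so the two tuples have the same law. Conditionally on $U$, the first tuple is IID in $\cN(1,m)$, because this class is invariant under orthogonal conjugation. The two tuples are the required pair.
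\end{proof}

\subsection{The minimax theorem}
\begin{theorem}[Minimax rate for every number of replicates]\label{thm:minimax}
The bounds \eqref{eq:main} hold for all $m\ge2$ and $n\ge1$. The lower bound also holds in probability and on a bounded set. Namely, there is $L=L(m,n)$ such that every estimator satisfies
\begin{equation}\label{eq:lower-prob}
 \sup\ \Prob\bigl(\norm{\widehat G-G}^2\ge c\,m^{1+\alpha_n}/n\bigr)\ge1/384,
\end{equation}
where the supremum is over $\norm G\le L$ and IID errors in $\cN(1,m)$.
\end{theorem}
\begin{proof}
For $n\ne4$, Lemma~\ref{lem:shift} and Proposition~\ref{prop:rows} give \eqref{eq:lower-prob}. For $n=4$ and $m\ge4\cdot32^3$, use Proposition~\ref{prop:four} with $p=\lfloor(m/4)^{1/3}\rfloor$. The finitely many smaller $m$ are covered by Proposition~\ref{prop:rows}, after decreasing $c$. The lower bound in \eqref{eq:main} follows.

For the upper bound, let $1\le r\le n$. Average the replicates within $r$ disjoint blocks of size $\lfloor n/r\rfloor\ge n/(2r)$. Under Assumption~\ref{ass:model}, the averaged errors are independent members of $\cN(\tau\sqrt{2r/n},d)$. Let $\widetilde G_r$ be $\cE_r$ applied to the block averages. By Theorem~\ref{thm:upper},
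\begin{equation}\label{eq:blocks}
 \E\norm{\widetilde G_r-G}^2\le2C_0\,r^{17}\tau^2d^{1+\alpha_r}/n .
\end{equation}
Take $\tau=1$, $d=m$, and $r=\min\{n,\lceil\log m\rceil+4\}$. If $r<n$, then $r\ge5$ and $m^{\alpha_r}=m^{1/r}\le e$. In both cases the upper bound in \eqref{eq:main} follows.
\end{proof}
In particular, the Gaussian order $m/n$ cannot be attained under a covariance bound when $n=o(\log m)$.

\section{Calibration and its reconstruction interface}\label{sec:calibration}
\subsection{One estimate for all geometry parameters}
Now let $G\succeq0$. Fix $1\le r\le n$, and let $\widehat G$ be obtained from $\widetilde G_r$ by setting its negative eigenvalues to zero. Define
\[
 \widehat K(S)=\widehat G+\widehat GS\widehat G\succeq0,\qquad \widehat A=\Sigma+\widehat K(S),\qquad
 \Lambda=\sigma_0^{-1}\bigl(1+\sqrt{\sigma_0\norm S}\bigr).
\]

\begin{theorem}[Simultaneous operator-norm calibration]\label{thm:calibration}
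Under Assumption~\ref{ass:model} with $G\succeq0$, put $\varepsilon=\norm{\widehat G-G}$ and $\rho=8C_0r^{17}\tau^2d^{1+\alpha_r}/n$. Then $\E\varepsilon^2\le\rho$, and $\E\varepsilon^4\le\rho^2$ if $r\ge5$. For every realization, every $S\succeq0$, and every $\Sigma\succeq\sigma_0I$,
\begin{gather}
 \norm{\widehat K(S)-K(S)}\le(1+2\norm{SG})\,\varepsilon+\norm S\,\varepsilon^2,\label{eq:K}\\
 e^{-\Lambda\varepsilon}A\preceq\widehat A\preceq e^{\Lambda\varepsilon}A,\qquad
 \norm{\widehat A^{-1}-A^{-1}}\le\Lambda\varepsilon/\sigma_0.\label{eq:A}
\end{gather}
Consequently, for every $s\ge0$,
\begin{align}
 \E\sup_{0\preceq S\preceq sI,\ \Sigma\succeq\sigma_0I}\norm{\widehat A^{-1}-A^{-1}}^2
 &\le\sigma_0^{-4}(1+\sqrt{s\sigma_0})^2\rho,\label{eq:A-mse}\\
 \E\sup_{0\preceq S\preceq sI}\norm{\widehat K(S)-K(S)}^2
 &\le2(1+2s\norm G)^2\rho+2s^2\rho^2\qquad(r\ge5).\label{eq:K-mse}
\end{align}
\end{theorem}
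\begin{proof}
Since $G\succeq0$, every eigenvalue of $\widetilde G_r$ is at least $-\norm{\widetilde G_r-G}$. Hence $\varepsilon\le2\norm{\widetilde G_r-G}$. The moment bounds follow from Theorem~\ref{thm:upper}, as in \eqref{eq:blocks}. With $H=\widehat G-G$, we have $\widehat K(S)-K(S)=H+HSG+GSH+HSH$, which gives \eqref{eq:K}.

For $\lambda\in[0,1]$, put $G_\lambda=G+\lambda H\succeq0$ and $A_\lambda=\Sigma+G_\lambda+G_\lambda SG_\lambda$. Every real vector $x$ satisfies $x^TA_\lambda x\ge\sigma_0|x|^2+|S^{1/2}G_\lambda x|^2$. Therefore
\[
 |x^T\partial_\lambda A_\lambda x|\le\varepsilon\bigl(|x|^2+2\norm S^{1/2}|x|\,|S^{1/2}G_\lambda x|\bigr)\le\Lambda\varepsilon\,x^TA_\lambda x .
\]
Integrating the derivative of $\log(x^TA_\lambda x)$ proves the first part of \eqref{eq:A}. The same estimate gives $\pm\partial_\lambda(A_\lambda^{-1})\preceq\Lambda\varepsilon A_\lambda^{-1}\preceq(\Lambda\varepsilon/\sigma_0)I$, which integrates to the second part. The variable $\varepsilon$ does not depend on $S$ or $\Sigma$, so \eqref{eq:A-mse} and \eqref{eq:K-mse} follow.
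\end{proof}

\begin{remark}[Comparison under the original hypotheses]\label{rem:comparison}
For IID square-integrable errors and any $n\ge3$, the choice $r=3$ gives $\rho=CT^{1/3}\nu^{2/3}/n$ in the notation of Remark~\ref{rem:class}. At $S=0$, the corresponding quantity in \cite{Kho} is $T/n$. The new bound is thus never larger by more than an absolute factor, and its order is smaller by $(T/\nu)^{2/3}$. Larger fixed $r\ge5$ gives the gain $(T/\nu)^{1-1/r}$. In addition, \eqref{eq:A-mse} does not involve $G$, whereas the variance of $\widehat K_U$ does when $S\ne0$.
\end{remark}

\subsection{Optimality for the compression and the inverse weight}
\begin{proposition}[Small-noise lower bounds]\label{prop:weights-lower}
Let $m\ge2$, $n\ge1$, $\Sigma=\sigma_0I$, $S=sI$ with $s\ge0$, and $g>0$. For all sufficiently small $\tau$, depending on these parameters, every estimator $\widehat\Psi$ satisfies
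\begin{align*}
 \sup_{G\succeq0}\E\norm{\widehat\Psi-A^{-1}}^2&\ge c\,\sigma_0^{-4}(1+\sqrt{s\sigma_0})^2\,\tau^2m^{1+\alpha_n}/n,\\
 \sup_{0\preceq G\preceq2gI}\E\norm{\widehat\Psi-K(S)}^2&\ge c\,(1+2sg)^2\,\tau^2m^{1+\alpha_n}/n .
\end{align*}
Both suprema also range over IID errors in $\cN(\tau,m)$.
\end{proposition}
\begin{proof}
Let $\phi$ be smooth near a point $x_0>0$, with $\phi'(x_0)\ne0$. Consider $G=x_0I+\tau H$, where $\norm H\le L$ and $L$ is as in \eqref{eq:lower-prob}. For small $\tau$ we have $0\preceq G\preceq2x_0I$. By the spectral theorem,
\[
 \norm{\phi(G)-\phi(x_0)I-\tau\phi'(x_0)H}=O(\tau^2)
\]
uniformly in $H$. The matrices $(X_i-x_0I)/\tau$ are replicates of $H$ with errors in $\cN(1,m)$. Apply \eqref{eq:lower-prob} to $\widehat H=(\widehat\Psi-\phi(x_0)I)/(\tau\phi'(x_0))$. Once $\tau$ is small enough to absorb the remainder, we obtain
\[
 \sup\E\norm{\widehat\Psi-\phi(G)}^2\ge c\,\phi'(x_0)^2\tau^2m^{1+\alpha_n}/n .
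\]
For the compression, take $\phi(x)=x+sx^2$ and $x_0=g$. For the inverse weight, take $\phi(x)=(\sigma_0+x+sx^2)^{-1}$ and $x_0=\sigma_0/(1+\zeta)$, where $\zeta=\sqrt{s\sigma_0}$. Then $\sigma_0+x_0+sx_0^2\le3\sigma_0$ and $1+2sx_0\ge(1+\zeta)/2$. Hence $|\phi'(x_0)|\ge(1+\zeta)/(18\sigma_0^2)$.
\end{proof}
Take $r=n$ fixed and $d=m$. At small noise, \eqref{eq:A-mse} then has the optimal dependence on $m$, $\tau$, $s$, and $\sigma_0$. For $n\ge5$, \eqref{eq:K-mse} is optimal in the same sense.

\subsection{The frozen coefficient estimator}
Let $\mathcal C$ be a nonempty compact convex set in a Euclidean space. Let $e$ and $\mathcal R$ be $C^1$ near $\mathcal C$, with $|e|\le E_0$ and $\norm{De}\le E_1$ on $\mathcal C$. Let $c_A$ be a global minimizer over $\mathcal C$ of $\frac12e(c)^TA^{-1}e(c)+\varrho\mathcal R(c)$, where $\varrho\ge0$, and define $c_{\widehat A}$ likewise. If the objective with weight $A^{-1}$ is $\mu$-strongly convex, then \cite[Proposition~8.5]{Kho} gives
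\begin{equation}\label{eq:stability}
 |c_{\widehat A}-c_A|\le\mu^{-1}E_0E_1\norm{\widehat A^{-1}-A^{-1}}.
\end{equation}

\begin{corollary}[Reconstruction without sample independence]\label{cor:reconstruction}
In the setting of Theorem~\ref{thm:calibration}, let $S,\Sigma,\varrho$, and $e$ depend arbitrarily on the replicates. Suppose that $0\preceq S\preceq sI$, $\Sigma\succeq\sigma_0I$, and the hypotheses of \eqref{eq:stability} hold almost surely, with deterministic constants. Then any measurable choice of minimizers satisfies
\[
 \E|c_{\widehat A}-c_A|^2\le\Bigl(\frac{E_0E_1(1+\sqrt{s\sigma_0})}{\mu\sigma_0^2}\Bigr)^2\rho .
\]
\end{corollary}
\begin{proof}
Inequality \eqref{eq:stability} holds pathwise. Square it and apply \eqref{eq:A-mse}.
\end{proof}

\section{Limitations and open questions}\label{sec:open}
\paragraph{Growing numbers of replicates.}
The constants are large, and we have not optimized the power $17$ in \eqref{eq:main}. For large samples, the bounds of \cite{Min} have a smaller logarithmic factor. We do not know whether $\risk_{m,n}$ is within an absolute constant of $m^{1+\alpha_n}/n$ for all $m$ and $n$.

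\paragraph{Computation.}
The first constraint in \eqref{eq:feasible} is not convex in general. Whether a polynomial-time estimator attains the exponent $4/3$ with three replicates remains open.

\paragraph{Acquisition model.}
Independence between sessions is used throughout. The lower bounds range over general matrices and general noise laws. Known structure, such as that of a one-dimensional Green matrix, may permit better rates. Corollary~\ref{cor:reconstruction} measures distance to the oracle frozen reconstruction, and we claim no optimality for it at a particular data vector.

\section{Conclusion}
With a fixed number $n$ of replicates and only a covariance bound, the squared operator-norm calibration error has optimal order $m^{1+\alpha_n}$. Three replicates already reduce the exponent from $2$ to $4/3$. The general obstruction is a row that is noisy in every session. For two and four replicates there is a larger one, caused by an error that could belong to either half of the sample. The optimal estimate of $G$ calibrates all the weights $(\Sigma+G+GSG)^{-1}$ at once.

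\appendix
\section{Proof of the product bound}\label{app:product}
Put $q=\tau^2d/t^2$. Give $Y_k$ the \emph{index set} $\{k\}$, and give $Y_kY_l$ and $\Gamma_{kl}$ the index set $\{k,l\}$. Each of these matrices depends only on the errors in its index set. For $J\subset[n]$, let $\E_J$ integrate over $(W_i)_{i\in J}$ with the other errors held fixed.

\begin{lemma}[One factor for each new replicate]\label{lem:factor}
Let $M\in\cM_k$ have index set $\iota$, and put $Q=M^*M$. Then $0\preceq Q\preceq I$, and
\[
 \E_JQ\preceq q^{|J|}I\quad(\emptyset\ne J\subset\iota),\qquad \E\tr Q\le d\,q^{|\iota|}.
\]
\end{lemma}
\begin{proof}
The first assertion holds because $M$ is a contraction. Write $V_i=\mathrm iW_i/t$. For every complex vector $x$, we have $|Y_ix|=|Y_i^*x|\le\min\{|x|,|V_ix|\}$. If $x$ does not depend on $W_i$, then \eqref{eq:class} gives
\[
 \E_{\{i\}}|V_ix|^2\le q|x|^2,\qquad \E\norm{V_i}_F^2\le dq .
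\]
This proves the lemma for $M=Y_k$. For $M=Y_kY_l$, use $|Mx|\le|Y_lx|$ if $k\notin J$, and $\E_{\{k\}}|Mx|^2\le q|Y_lx|^2$ otherwise. Then apply the bounds for $Y_l$, summing over an orthonormal basis for the trace.

For $M=\Gamma_{kl}$, let $\widetilde R=(I+V_l-V_k)^{-1}$, a contraction. We have
\begin{equation}\label{eq:three}
 2\Gamma_{kl}=\widetilde RV_kR_l+Y_k^*=Y_l-\widetilde RV_lR_k^*=\widetilde R\,(V_lY_k^*-V_kY_l).
\end{equation}
The first two forms follow from $2\Gamma_{kl}=\widetilde R-R_l-R_k^*+I$ and the resolvent identity. For the third, multiply the first by $I+V_l-V_k$ and use $(I-V_k)Y_k^*=-V_k$.

The first form gives $|Mx|^2\le\frac12(|V_kR_lx|^2+|V_kx|^2)$, which settles $J=\{k\}$. The second form settles $J=\{l\}$ in the same way. The third form and independence give
\[
 \E|Mx|^2\le\tfrac12\E\bigl(|V_lY_k^*x|^2+|V_kY_lx|^2\bigr)\le\tfrac q2\,\E\bigl(|V_kx|^2+|V_lx|^2\bigr).
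\]
The right side is at most $q^2|x|^2$, and its sum over an orthonormal basis is at most $dq^2$.
\end{proof}

Write $\norm D_{L^2}=(\E\norm D_F^2)^{1/2}$. Fix a sequence $Q_1,Q_2,\dots$ of matrices as in Lemma~\ref{lem:factor}, with index sets $\iota_1,\iota_2,\dots$; repetitions are allowed. Expand $(I-Q_j)\cdots(I-Q_1)$ into signed monomials. Let $D_j(J)$ be the sum of those monomials whose index sets have union exactly $J$. It depends only on $(W_i)_{i\in J}$, and $D_j(\emptyset)=I$.

\begin{lemma}[Terms involving a prescribed set of replicates]\label{lem:words}
For $J\ne\emptyset$ and $j\ge0$,
\[
 \norm{D_j(J)}_{L^2}\le(1+3j)^{|J|}\bigl(dq^{|J|}\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
We use induction on $j$, starting from $D_0(J)=0$. If $\iota_j\not\subset J$, then $D_j(J)=D_{j-1}(J)$. Otherwise,
\begin{equation}\label{eq:recursion}
 D_j(J)=(I-Q_j)D_{j-1}(J)-\sum_{J'\subsetneq J,\ J'\cup\iota_j=J}Q_jD_{j-1}(J').
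\end{equation}
The sum has at most three terms, because $|\iota_j|\le2$. If $J'\ne\emptyset$, integrate first over the errors in $J\setminus J'\subset\iota_j$, on which $D_{j-1}(J')$ does not depend. Since $Q_j^2\preceq Q_j$, Lemma~\ref{lem:factor} gives
\[
 \norm{Q_jD_{j-1}(J')}_{L^2}^2\le q^{|J|-|J'|}\norm{D_{j-1}(J')}_{L^2}^2 .
\]
If $J'=\emptyset$, then $J=\iota_j$ and $\norm{Q_j}_{L^2}^2\le dq^{|J|}$.

Put $b=1+3(j-1)$. In either case, the term has $L^2$ norm at most $b^{|J|-1}(dq^{|J|})^{1/2}$. The factor $I-Q_j$ in \eqref{eq:recursion} is a contraction. The claim follows from $b^{|J|}+3b^{|J|-1}\le(b+3)^{|J|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
By \eqref{eq:Theta}, $P_k$ is the average of all products $\widetilde P_k$ of $N$ factors $I-M^*M$ with $M\in\cM_k$. So $\Theta_t(W)$ is an average of matrices
\begin{equation}\label{eq:expand}
 (I-\widetilde P_n)\cdots(I-\widetilde P_1)=\sum_{\mathcal U\subset[n]}(-1)^{|\mathcal U|}\prod_{k\in\mathcal U}\widetilde P_k ,
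\end{equation}
where products are taken in decreasing order of $k$. It suffices to bound each such matrix in $L^2$.

Regard the $nN$ occurrences of matrices $M^*M$ in \eqref{eq:expand} as distinct noncommuting symbols. The polynomial $I-\widetilde P_k$ has no constant term, and every symbol in it has $k$ in its index set. Thus, in every monomial on the left, the index sets have union $[n]$. The identity therefore remains true if we delete from the right side every monomial with a smaller union.

After this deletion, each of the $2^n$ products becomes a matrix of the form $D_j([n])$ with $j\le nN$. Lemma~\ref{lem:words} gives
\[
 \norm{\Theta_t(W)}_{L^2}\le2^n(1+3nN)^n(dq^n)^{1/2}\le(8nN)^n(dq^n)^{1/2}.
\]
Since $(8nN)^2=2^{30}n^{12}$, squaring completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACHLZ} I.~Aden-Ali, Y.~Cherapanamjeri, M.~M.~H\o gsgaard, K.~G.~Larsen, and N.~Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.
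\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
\bibitem{Hoe} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.
\bibitem{Kec} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Kho} S.~Khoramian. Source elimination, covariance geometry, and calibration for inverse problems with latent perturbations. arXiv:2611.35564, 2026.
\bibitem{LC} E.~L.~Lehmann and G.~Casella. \emph{Theory of Point Estimation}, 2nd ed. Springer, 1998.
\bibitem{Lep} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35:454--466, 1990.
\bibitem{LM} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175:957--973, 2019.
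\bibitem{Min} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46:2871--2903, 2018.
\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}
\end{document}
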